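\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\pconv}{pconv}
\DeclareMathOperator{\Graph}{Graph}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Universal Approximation Theorem for the Parameterized Convex Minorant Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the universal approximation theorem of Kim and Kim for the parameterized convex minorant (PCM) method in amortized optimization.
The original proof approximates the greatest convex minorant of the objective function and takes three lemmas and six steps.
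In the present proof, the convex part approximates only the optimal value, tilted by a shallow cone, and the gap function carries the whole shape of the objective function.
The theorem then follows from two chains of inequalities with one small parameter, under the original hypotheses and with no lemma or case distinction.
The argument also bypasses a continuity claim in the original proof that fails on some convex compact sets.
As a by-product, the extended parameterized log-sum-exp network is shown to remain universal at any fixed temperature with $2m+1$ affine terms, where $m$ is the dimension of the optimization variable.
\end{abstract}

\section{Introduction}
In parametric optimization, an objective function $f(x,u)$ is minimized over $u$ for many values of a parameter $x$.
Amortized optimization reduces the cost of these repeated solves by learning in advance~\cite{amos}.
If the function to be learned is the objective itself, the approximator has to meet two competing demands: it should fit non-convex functions, and it should be easy to minimize globally.

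Several approximators address these demands through convexity.
Log-sum-exp (LSE) networks~\cite{lse} and parameterized LSE (PLSE) networks~\cite{plse} are minimized by one convex program, but they fit only functions that are convex in $u$.
Differences of LSE networks fit all continuous functions, at the price of a non-convex minimization~\cite{dlse}.
A recent surrogate of Wang, Patrinos, and Bemporad is minimized by solving several convex programs in parallel~\cite{wpb}.
In the \textit{parameterized convex minorant} (PCM) method of Kim and Kim~\cite{pcm}, a function convex in $u$ is augmented by a nonnegative gap function that vanishes at its minimizer, so that one convex program suffices.
Their main result~\cite[Theorem~4]{pcm} is that such sums approximate every continuous objective function satisfying a standing regularity condition.

The only earlier proof of this result known to the author is that of~\cite[Appendix~A]{pcm}.
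It begins with three lemmas on the convexity, continuity, and minimizers of the greatest convex minorant of $f(x,\cdot)$, and it uses Berge's maximum theorem.
The minorant is then truncated from below, a cone is added to it, and five small constants are tracked through six steps, one of which splits into cases.

In this study, the greatest convex minorant is shown to be unnecessary.
The convex part has to supply only the minimum value and the location of a near-minimizer, and therefore it can be almost constant in $u$.
Accordingly, $f$ is split into its optimal value and the nonnegative remainder.
This choice removes the three lemmas and the truncation.
Because the remainder is exactly nonnegative, it also removes the case distinction.
In addition, it closes a gap: the continuity lemma~\cite[Lemma~7]{pcm} is false for general convex compact sets, owing to a phenomenon found by Kruskal~\cite{kruskal}.

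Two ingredients are borrowed.
The use of a small cone to hold the minimizer near a continuous selection is due to Kim and Kim~\cite[Appendix~A, Step~2]{pcm}.
The splitting of $f$ is the value--advantage decomposition of reinforcement learning~\cite{baird}, which underlies dueling networks~\cite{dueling} and normalized advantage functions~\cite{naf}; the latter add a quadratic term centered at a policy to a value function.
The contribution here is the observation that these two ingredients alone prove the theorem.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} contains the complete proof, followed by two complements on the regularity condition and on network size.
Section~\ref{sec:conclusion} gives concluding remarks.
The appendices contain the proofs of the complements and the counterexample to the continuity lemma; the main proof does not use them.

\section{Preliminaries}
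\label{sec:prelim}
Throughout, $X\subset\mathbb{R}^n$ is nonempty and compact, $U\subset\mathbb{R}^m$ is nonempty, convex, and compact, and $f:X\times U\to\mathbb{R}$ is continuous.
The Euclidean and supremum norms are written $\lVert\cdot\rVert$ and $\lVert\cdot\rVert_\infty$.

\subsection{Convex analysis}
\begin{definition}[Parameterized convexity~\cite{plse}]
A function on $X\times U$ is \textup{parameterized convex} if it is convex in $u$ for each fixed $x$.
\end{definition}
The pointwise supremum of all parameterized convex functions lying below $f$ is denoted by $\pconv f$.
It appears in this paper only for comparison with~\cite{pcm}.

\subsection{Parametric optimization}
Let $U^\star(x):=\argmin_{u\in U}f(x,u)$ and
\begin{equation*}
\Graph(U^\star):=\{(x,u)\in X\times U : u\in U^\star(x)\}.
\end{equation*}
The following condition is the standing hypothesis of~\cite[Assumption~1]{pcm}, under which the theorem is stated and proved there.

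\begin{assumption}[Continuous approximate selections]
\label{as:selection}
For every $t>0$, there is a continuous function $h_t:X\to U$ such that, for every $x\in X$, the point $(x,h_t(x))$ is within distance $t$ of some point of $\Graph(U^\star)$.
\end{assumption}

\subsection{Universal approximators and problem formulation}
The PCM method takes as input two arbitrary \textit{shape-preserving universal approximators}, that is, two families of functions on $X\times U$ as follows:
\begin{itemize}
\item $\mathcal{P}$ is a dense subset of the parameterized convex continuous functions;
\item $\mathcal{N}$ is a dense subset of the continuous functions.
\end{itemize}
Density refers to $\lVert\cdot\rVert_\infty$.
Typical choices are PLSE networks~\cite{plse} and feed-forward networks~\cite{pinkus}, respectively.

A \textit{minimizer function} of $P\in\mathcal{P}$ is any map $\hat u:X\to U$, continuous or not, with $\hat u(x)\in\argmin_{u\in U}P(x,u)$ for all $x$.
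Given $P\in\mathcal{P}$, $N\in\mathcal{N}$, and such a map, the approximator of~\cite{pcm} is
\begin{equation}
\label{eq:pcm}
\hat f(x,u):=P(x,u)+\max\bigl(0,\,N(x,u)-N(x,\hat u(x))\bigr).
\end{equation}
In~\cite{pcm}, $P$, $N$, and $\hat u$ are written $f^{\mathrm{PCM}}$, $f^{\mathrm{NN}}$, and $\hat u^\star$.
As observed there, $P$ is a minorant of $\hat f$ and $\hat u(x)$ minimizes $\hat f(x,\cdot)$, since
\begin{equation}
\label{eq:optimal}
\hat f(x,u)\ge P(x,u)\ge P(x,\hat u(x))=\hat f(x,\hat u(x)).
\end{equation}
The problem is to choose $P$ and $N$ so that $\hat f$ is uniformly close to $f$.

\section{Main results}
\label{sec:main}

\subsection{Universal approximation theorem}
The next statement is~\cite[Theorem~4]{pcm}, with the quantifier on the minimizer function made explicit in its stronger form.

\begin{theorem}[Universal approximation by the PCM method]
\label{thm:main}
Let Assumption~\ref{as:selection} hold.
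For every $\epsilon>0$, there are $P\in\mathcal{P}$ and $N\in\mathcal{N}$ such that the approximator~\eqref{eq:pcm} satisfies $\lVert\hat f-f\rVert_\infty<\epsilon$ for every minimizer function $\hat u$ of $P$.
\end{theorem}

\begin{proof}
Set
\begin{equation*}
v(x):=\min_{u\in U}f(x,u),\qquad r(x,u):=f(x,u)-v(x).
\end{equation*}
Then $r\ge0$, and $r=0$ on $\Graph(U^\star)$.
Since $f$ is uniformly continuous and $|v(x)-v(x')|\le\max_u|f(x,u)-f(x',u)|$, both $v$ and $r$ are uniformly continuous.
Let $\omega(s):=\sup\{|r(z)-r(z')|:\lVert z-z'\rVert\le s\}$, so that $\omega(s)\to0$ as $s\to0$.

Fix $t>0$. The function
\begin{equation*}
g(x,u):=v(x)+t\lVert u-h_t(x)\rVert
\end{equation*}
is parameterized convex and continuous.
Choose $P\in\mathcal{P}$ and $N\in\mathcal{N}$ with
\begin{equation*}
\lVert P-g\rVert_\infty\le t^2,\qquad \lVert N-r\rVert_\infty\le t.
\end{equation*}
For any minimizer function $\hat u$ of $P$ and any $x\in X$,
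\begin{equation}
\label{eq:localize}
\begin{split}
v(x)+t\lVert\hat u(x)-h_t(x)\rVert-t^2
&\le P(x,\hat u(x))\\
&\le P(x,h_t(x))\\
&\le v(x)+t^2.
\end{split}
\end{equation}
Hence $\lVert\hat u(x)-h_t(x)\rVert\le2t$.
By Assumption~\ref{as:selection}, $(x,\hat u(x))$ is then within $3t$ of a zero of $r$, and so $|N(x,\hat u(x))|\le t+\omega(3t)$.

Finally, compare~\eqref{eq:pcm} with the identity $f=v+\max(0,r)$.
As $\max(0,\cdot)$ is $1$-Lipschitz,
\begin{equation}
\label{eq:error}
\begin{split}
&|\hat f(x,u)-f(x,u)|\\
&\quad\le |P(x,u)-v(x)|+\lVert N-r\rVert_\infty+|N(x,\hat u(x))|\\
&\quad\le t\diam(U)+t^2+2t+\omega(3t).
\end{split}
\end{equation}
The last line does not depend on $x$, $u$, or $\hat u$, and it is less than $\epsilon$ for small $t$.
\end{proof}

The proof rests on a separation of scales.
The slope $t$ of the cone is small enough to be negligible in~\eqref{eq:error}, yet large enough, relative to the error $t^2$, to locate the minimizer in~\eqref{eq:localize}.

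\begin{remark}[Other minorants]
The construction in~\cite{pcm} aims at a $P$ close to $\pconv f$, although the theorem does not require it.
The present argument can provide this too, whenever $\pconv f$ is continuous.
Indeed, let $c$ be any parameterized convex continuous function with $v\le c\le f$.
Choose $s\in(0,t]$ with $\omega(s)\le t^2$, so that $c(x,h_s(x))\le v(x)+t^2$.
Let $P$ and $N$ approximate $c+t\lVert u-h_s(x)\rVert$ and $f-c$, with the same accuracies as above.
Then~\eqref{eq:localize} holds for $h_s$ with last line $v(x)+2t^2$.
Since $0\le f-c\le r$, the bound~\eqref{eq:error} follows with $c$, $f-c$, and $\omega(4t)$ in place of $v$, $r$, and $\omega(3t)$.
Appendix~\ref{app:envelope} shows that $\pconv f$ can be discontinuous, in which case it is not a uniform limit of members of $\mathcal{P}$.
\end{remark}

\subsection{Role of the regularity condition}
Assumption~\ref{as:selection} cannot simply be deleted from Theorem~\ref{thm:main}, as the following example shows.

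\begin{proposition}
\label{prop:needed}
Let $X=U=[-1,1]$ and $f(x,u)=xu-u^2$.
There is a family $\mathcal{P}$ as in Section~\ref{sec:prelim} for which every approximator~\eqref{eq:pcm} satisfies $\lVert\hat f-f\rVert_\infty\ge1/2$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:needed}.
\end{proof}

\subsection{Realization by log-sum-exp networks}
The \textit{extended PLSE} (EPLSE) network of~\cite{pcm} is the approximator~\eqref{eq:pcm} with
\begin{equation}
\label{eq:plse}
P(x,u)=T\log\sum_{i=1}^{I}\exp\left(\frac{\langle a_i(x),u\rangle+b_i(x)}{T}\right),
\end{equation}
where $T>0$ is the temperature and $a_1\equiv0$.
The other coefficients $a_i$ and $b_i$ are drawn from dense families in $C(X,\mathbb{R}^m)$ and $C(X,\mathbb{R})$.
Because the proof of Theorem~\ref{thm:main} asks so little of $P$, a suitable network can be written down directly.
No density theorem for the networks~\eqref{eq:plse} is needed, and neither $I$ nor $T$ has to vary with the accuracy.

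\begin{corollary}[EPLSE networks with fixed $I$ and $T$]
\label{cor:eplse}
Let Assumption~\ref{as:selection} hold, and fix $T>0$ and $I\ge2m+1$.
The conclusion of Theorem~\ref{thm:main} holds when $\mathcal{P}$ is replaced by the family of networks~\eqref{eq:plse} with these values of $I$ and $T$.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:eplse}.
\end{proof}

In particular, the values $I=20$ and $T=1$ used in the simulations of~\cite{pcm}, where $m\le5$, place no limit on the attainable accuracy for objective functions satisfying Assumption~\ref{as:selection}.

\section{Conclusion}
\label{sec:conclusion}
In this study, the universal approximation theorem for the PCM method was derived from uniform continuity and two elementary estimates.
The simplification came from using the optimal value in place of the greatest convex minorant.
The resulting proof covers every convex compact set $U$ and every choice of minimizer function, and it gives the explicit bound~\eqref{eq:error}.

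The result concerns expressiveness only.
It does not bound the sizes of the coefficient networks or of $N$, and it does not claim that a nearly flat convex part is a good target for training.
Size estimates would require quantitative information on the selections $h_t$ and are left for future work.

\appendices

\section{Proof of Proposition~\ref{prop:needed}}
\label{app:needed}
\begin{proof}
Let $\mathcal{P}$ consist of the continuous functions that are strictly convex in $u$.
This family is dense, as is seen by adding a small positive multiple of $u^2$ to a parameterized convex continuous function.
Each $P\in\mathcal{P}$ has a unique minimizer function $\hat u$, which is continuous because its graph is closed and $U$ is compact.

Suppose that $\lVert\hat f-f\rVert_\infty<1/2$.
By~\eqref{eq:optimal}, $f(x,\hat u(x))<f(x,u)+1$ for all $x$ and $u$, and thus $r(x,\hat u(x))<1$.
Here $v(x)=-|x|-1$, so that
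\begin{equation*}
r(x,u)=(1-u^2)+(|x|+xu)
\end{equation*}
is a sum of two nonnegative terms.
The first term forces $\hat u(x)\ne0$ for all $x$, and the second forces $\hat u(1)<0<\hat u(-1)$.
This contradicts the intermediate value theorem.
\end{proof}

\section{Proof of Corollary~\ref{cor:eplse}}
\label{app:eplse}
\begin{proof}
Keep $v$, $r$, $t$, and $N$ from the proof of Theorem~\ref{thm:main}, and replace the cone $t\lVert w\rVert$ by
\begin{equation*}
q(w):=T\log\frac{I-2m+2\sum_{j=1}^m\cosh(tw_j/T)}{I}.
\end{equation*}
The fraction is an average of $I$ exponentials, each at most $\exp(t\lVert w\rVert/T)$.
Together with $2\cosh s\ge2+s^2$, this gives
\begin{equation*}
T\log\left(1+\frac{t^2\lVert w\rVert^2}{IT^2}\right)\le q(w)\le t\lVert w\rVert.
\end{equation*}
In particular, $q(0)=0$.
Moreover, with $\mu:=T\log(1+4t^4/(IT^2))>0$, the inequality $q(w)\le\mu$ implies $\lVert w\rVert\le2t$.

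The function $g(x,u):=v(x)+q(u-h_t(x))$ has the form~\eqref{eq:plse} with continuous coefficients.
The first $I-2m\ge1$ terms have $a_i=0$ and $b_i=v-T\log I$.
The other $2m$ terms have
\begin{equation*}
a_i=\pm te_j,\qquad b_i=v-T\log I\mp t\langle e_j,h_t\rangle,
\end{equation*}
where $e_1,\dots,e_m$ is the standard basis.
If each coefficient other than $a_1$ is changed by at most $\delta$ in the supremum norm, then each affine term changes by at most $\delta(1+\max_{u\in U}\lVert u\rVert)$, and so does~\eqref{eq:plse}.
Therefore, some network $P$ of the required form satisfies $\lVert P-g\rVert_\infty\le\min(t^2,\mu/2)$.

For any minimizer function $\hat u$ of $P$, the inequality $P(x,\hat u(x))\le P(x,h_t(x))$ gives $q(\hat u(x)-h_t(x))\le\mu$.
Hence $\lVert\hat u(x)-h_t(x)\rVert\le2t$.
Also, $|P(x,u)-v(x)|\le t\diam(U)+t^2$.
These are the only two properties of $P$ used after~\eqref{eq:localize}, so~\eqref{eq:error} holds unchanged.
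\end{proof}

\section{A discontinuous greatest convex minorant}
\label{app:envelope}
It is asserted in~\cite[Lemma~7]{pcm} that $\pconv f$ is continuous whenever $f$ is.
The argument there appeals to the continuity of finite convex functions, which is guaranteed only on the relative interior of $U$.
That convex envelopes can be discontinuous is known from~\cite{kruskal}.
The familiar circle-and-segment example is verified below in the present setting.

Let $C:=\{y\in\mathbb{R}^3:y_1^2+y_2^2=1,\ y_3=0\}$, $p:=(1,0,0)$, and $p_\pm:=(1,0,\pm1)$.
Let $U$ be the convex hull of $C\cup\{p_+,p_-\}$, and let $f(x,u):=-u_3^2$.
Assumption~\ref{as:selection} holds with $h_t\equiv p_+$.
Since $p$ is the midpoint of $p_+$ and $p_-$, convexity gives $\pconv f(x,p)\le-1$.

For $y\in C\setminus\{p\}$, the affine function
\begin{equation*}
\ell_y(u):=\frac{\langle y,u\rangle-1}{1-y_1}
\end{equation*}
is nonpositive on $C$ and equals $-1$ at $p_\pm$.
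The concave function $f(x,\cdot)-\ell_y$ is thus nonnegative on $C\cup\{p_+,p_-\}$, and hence on $U$.
It follows that $\pconv f(x,y)\ge\ell_y(y)=0$.
Letting $y\to p$ along $C$ shows that $\pconv f(x,\cdot)$ is discontinuous at $p$.
Theorem~\ref{thm:main} nevertheless applies to this $f$.

\end{document}
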